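# Persistent Hardness in Stochastic Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how hard a single smooth objective on $\mathbb R^d$ can be at all small accuracies at once, when the task is to find an $\epsilon$-stationary point from noisy values and gradients. We answer this to first order in $1/d$. For objectives that attain their minimum and have Lipschitz gradient and Hessian, the largest exponent of $1/\epsilon$ that one problem can force for every small $\epsilon$ is $\frac32-\frac{18}{d}+\mathcal O(d^{-2}\log d)$ for the number of design points. For the number of samples it is $\frac72-\frac{42}{d}+\mathcal O(d^{-2}\log d)$. The upper bounds hold almost surely for a randomized trust-region method that knows no problem constants and needs only finite variance. The lower bounds hold for all randomized algorithms and come from an infinite valley of recursively hidden subproblems. In particular, the slowest eventual decay of the gradient that a problem can force is $k^{-2/3-(8+o(1))/d}$ at the $k$-th design point. The known worst-case rate on the cube is $k^{-2/3-4/d}$.

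## 1 Introduction

In this paper, we study whether one fixed nonconvex problem can keep the gradient large at every late iteration, whichever algorithm is used. The question comes from Reg-ASTRO, the adaptive sampling trust-region method of Ha, Shashaani and Tran-Dinh [1]. Its almost sure complexity bounds rest on an unusual hypothesis [1, Assumption 4]: with probability one,

$$\|\nabla f(X_k)\|>c_*k^{-2/3}\quad\text{for all large }k. \tag{1}$$

The motivation given there is that one does not expect to beat the worst-case rate. However, a worst-case bound may choose a new objective for each accuracy, whereas (1) asks one objective to be hard at all of them. We call a bound of the form (1) an *envelope*, and we ask which envelopes a problem can force.

### 1.1 Problem Statement

A problem consists of an objective $f:\mathbb R^d\to\mathbb R$ and an oracle $(x,\xi)\mapsto(F(x,\xi),G(x,\xi))$. Each call uses an independent copy of $\xi$. We keep the two standing assumptions of [1].

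**Assumption 1 (Smoothness).** The function $f$ is $C^2$, both $\nabla f$ and $\nabla^2f$ are Lipschitz, and $f$ has a global minimizer $x^*$, with value $f^*$.

**Assumption 2 (Finite Variance).** The estimates $F(x,\xi)$ and $G(x,\xi)$ have means $f(x)$ and $\nabla f(x)$. Their mean squared errors are at most some $\sigma^2<\infty$, uniformly in $x$.

An algorithm, which may be randomized, makes a sequence of *visits*. In each visit it adaptively chooses a design point and calls the oracle there a finite, positive number of times. An iteration of Reg-ASTRO makes $d+2$ visits, so visits and iterations are proportional.

Let $T_\epsilon$ and $W_\epsilon$ count the visits and the calls up to the first call at a point with $\|\nabla f\|\le\epsilon$. Unless an exactly stationary point is visited, an envelope of order $k^{-1/t}$ is equivalent to a bound $T_\epsilon\ge c\epsilon^{-t}$ for *all* small $\epsilon$. This leads to the following definition.

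**Definition 1 (Persistent Exponents).** Let $\mathsf t_d$ be the infimum of those $t$ for which some algorithm satisfies, on every problem in dimension $d$,

$$\liminf_{\epsilon\downarrow0}\frac{\log T_\epsilon}{\log(1/\epsilon)}\le t\quad\text{almost surely.}$$

Define $\mathsf w_d$ in the same way from $W_\epsilon$.

### 1.2 Lower Bounds for Stationarity

When the dimension may grow with $1/\epsilon$, the optimal exponent for an exact second-order oracle is $3/2$ [2]. Noisy gradients allow the sample exponent $7/2$ [3], and high-dimensional stochastic lower bounds were developed in [4].

The fixed-dimensional theory goes back to Vavasis [5] and was advanced by Bubeck and Mikulincer [6]. Recently, Zhou, Liu and Suzuki [7] and Ou, Paudice and Wang [8] used recursively hidden paths to obtain sharp exponents for Lipschitz gradients. Closest to our setting, Sun and Bao [9] treat Lipschitz Hessians on the cube with an exact oracle. For $d\ge5$, their randomized worst-case exponent is $\frac32\cdot\frac d{d+6}$. In all of these lower bounds, the objective depends on $\epsilon$.

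For a fixed objective, Cartis, Gould and Toint [10] give envelopes with exponent arbitrarily close to that of (1), but for a particular method, cubic regularization. The asymptotic theory of information-based complexity [11] treats fixed inputs and general algorithms, but its lower bounds concern a subsequence of budgets. We know of no earlier determination of the envelopes that hold against all algorithms.

**Remark 1.** A summability argument, as in [12], already rules out the exact rate in (1) for methods with sufficient decrease. In [1, Section 5], for example, late successful iterations reduce $f$ by a multiple of $\|\nabla f(X_k)\|^{3/2}$, and runs of unsuccessful iterations have bounded length. Hence $\sum_k\|\nabla f(X_k)\|^{3/2}<\infty$, which is incompatible with (1). That argument excludes no exponent larger than $2/3$.

### 1.3 Summary of Insight and Results

Table 1 compares our bounds with the worst-case exponent. Together they give

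$$\mathsf t_d=\frac32-\frac{18}d+\mathcal O\Big(\frac{\log d}{d^2}\Big),\qquad \mathsf w_d=\frac72-\frac{42}d+\mathcal O\Big(\frac{\log d}{d^2}\Big). \tag{2}$$

*Table 1. Exponents of $1/\epsilon$. Our upper bounds hold for every $d$. Our lower bounds hold for large $d$, with $d'=d-\mathcal O(\log d)$.*

| Notion | Cost | Lower bound | Upper bound |
|---|---|---|---|
| Worst case on the cube [9] | exact queries | $\frac32\cdot\frac d{d+6}$ | $\frac32\cdot\frac d{d+6}$ |
| Persistent | visits | $\frac32\cdot\frac{d'}{d'+12}$ | $\frac32\cdot\frac d{d+12}$ |
| Persistent | samples | $\frac72\cdot\frac{d'}{d'+12}$ | $\frac72\cdot\frac{d+24}{d+36}$ |

The upper bound (Theorem 1) plays two searches against each other. If nearly optimal cubes are scarce at every scale, branch-and-bound is cheap. If they are plentiful at some scale, random sampling finds one. A trust-region descent then turns a small optimality gap into a small gradient. The ingredients are familiar: near-optimality dimension [13], random starting points [14], and global search followed by descent [5].

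The lower bound (Theorem 2) takes most of the work. A fixed hard objective must have a minimizer, yet no algorithm may ever reach a stationary point. We build an infinite valley whose floor descends forever, and couple it to nested wells in which the minimum is attained. The idea of nesting hidden paths is due to [7, 8, 9], and revealing a hidden term with small probability is the device of [4]. Our construction is self-contained. It uses fresh coordinates at each level of recursion, which lets one argument cover both exact and noisy oracles.

## 2 Preliminaries

### 2.1 Notation and Terminology

A switch $\omega\in\{0,1\}$ selects the cost. We put $Q_\epsilon=T_\epsilon$ if $\omega=0$ and $Q_\epsilon=W_\epsilon$ if $\omega=1$, and we set

$$\alpha=\tfrac32+2\omega.$$

Norms are Euclidean unless marked otherwise, $\langle v\rangle=(1+\|v\|^2)^{1/2}$, and $D^\nu$ is the $\nu$-th derivative. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. These may depend on the problem in Sections 3 and 4. In Section 5 they depend only on the dimension and the depth of recursion.

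A *cube of level $u$* is a closed dyadic cube of side $2^{-u}$. Its *gap* is the minimum of $f-f^*$ over the cube. The *germ* of a function at a point is its restriction to arbitrarily small neighborhoods of that point.

### 2.2 Existing Results

Besides the Borel–Cantelli lemma and the inequalities of Markov, Chebyshev and Hoeffding, we use one standard fact.

**Lemma 1** ([15, Theorem 4.1]). *Let $\mathsf H$ be symmetric, and let $s$ minimize $g^\top s+\frac12s^\top\mathsf Hs$ over $\|s\|\le\Delta$. Then there is $\ell\ge0$ with $(\mathsf H+\ell\mathsf I)s=-g$, $\mathsf H+\ell\mathsf I\succeq0$ and $\ell(\Delta-\|s\|)=0$.*

## 3 Trust Regions with Pruning and Sampling

### 3.1 Algorithm and Main Ingredients

The method runs in epochs $j=1,2,\dots$. In epoch $j$, an *estimate with tolerance $\delta$* is the coordinatewise median of $j^2$ batch means, each based on $\lceil j\delta^{-2}\rceil$ calls.

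To build a model at $x$ with radius $\Delta\le1$, we estimate $f(x)$ with tolerance $\Delta^3$. We also estimate the gradient with tolerance $\Delta^2$ at $x$ and at its $d$ coordinate shifts by $\Delta$. Let $\bar F$ and $\bar G$ be the estimates at $x$, and let $\mathsf H$ be the symmetric part of the forward-difference Hessian. The model is

$$M(s)=\bar F+\bar G^\top s+\tfrac12s^\top\mathsf Hs.$$

The *score* of a cube is the minimum over the cube of the model built at its center, with radius equal to its side. A *step of radius $\Delta$* moves from $x$ to $x+s$, where $s$ minimizes $M$ over $\|s\|\le\Delta$. A step does not need $\bar F$.

Each operation takes $d+1$ visits. A score costs $\mathcal O(j^3\Delta^{-6})$ calls, and a step costs $\mathcal O(j^3\Delta^{-4})$ calls.

**Algorithm 1.** For $j=1,2,\dots$ and each $\Lambda\in\{1,\dots,j\}$, do the following.

1. *Prune.* Let $\mathcal A_0$ consist of the level-0 cubes in $[-\Lambda,\Lambda]^d$. For $u=0,\dots,5j$, as long as $|\mathcal A_u|2^{6\omega u}\le2^j$, score all cubes in $\mathcal A_u$. Let $\mathcal K_u$ consist of those within $3\Lambda8^{-u}$ of the lowest score, and let $\mathcal A_{u+1}$ consist of their children.
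2. *Sample.* For each $\mathcal K_u$ that was formed, consider each integer $v$ with $u<v\le5j$ and $6\omega v\le j$. Draw $2^{j-6\omega v}$ cubes independently and uniformly from the level-$v$ descendants of $\mathcal K_u$, and score them. Let $Y_{u,v}$ be a point attaining the lowest score.
3. *Descend.* For each $Y_{u,v}$ and each integer $0\le r\le5j$ with $4\omega r\le j$, take $2^{j-4\omega r}$ steps of radius $2^{-r}$ from $Y_{u,v}$. Visit the final point as well.

Epoch $j$ builds $\mathcal O(j^42^j)$ models. If $\omega=1$, it makes $\mathcal O(j^72^j)$ calls. In either case, the selected cost of the first $j$ epochs is at most $2^{j+o(j)}$.

### 3.2 Eventually Accurate Models

**Lemma 2.** *Under Assumptions 1 and 2, there is a constant $\kappa$ such that, almost surely, every model in every sufficiently late epoch satisfies the following bounds for $\|s\|\le\sqrt d\,\Delta$:*

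$$\|\nabla f(x+s)-\nabla M(s)\|\le\kappa\Delta^2,\qquad |f(x+s)-f(x)-M(s)+M(0)|\le\kappa\Delta^3.$$

*Models used for scores also satisfy $|f(x+s)-M(s)|\le\kappa\Delta^3$.*

*Proof.* For $j\ge4d\sigma^2$, a coordinate of a batch mean errs by more than $\delta/\sqrt d$ with conditional probability at most $1/4$. By Hoeffding's inequality, an estimate then misses its tolerance with conditional probability at most $de^{-j^2/8}$. There are $\mathcal O(j^42^j)$ estimates in epoch $j$, so almost surely all late estimates meet their tolerances.

Let $L$ be the Lipschitz constant of the Hessian. Each column of the difference matrix then errs by at most $(L/2+2)\Delta$. Hence $\|\mathsf H-\nabla^2f(x)\|\le\sqrt d(L/2+2)\Delta$, and Taylor's theorem gives the three bounds. ∎

We call an epoch *accurate* if all of its models satisfy these bounds.

## 4 Complexity Results

Fix an integer $\Lambda\ge\max\{1,\kappa,\|x^*\|_\infty\}$, and consider the part of each epoch that uses this $\Lambda$. Call a level-$u$ cube in $[-\Lambda,\Lambda]^d$ *good* if its gap is at most $5\Lambda8^{-u}$.

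**Lemma 3.** *In an accurate epoch, the following hold.*

1. *Every cube in $\mathcal K_u$ is good.*
2. *Every good cube of level $v>u$ descends from a cube in $\mathcal K_u$.*
3. *If the sample defining $Y_{u,v}$ contains a good cube, then $f(Y_{u,v})-f^*\le7\Lambda8^{-v}$.*

*Proof.* A level-$u$ score is within $\Lambda8^{-u}$ of the minimum of $f$ on the cube. All level-$u$ scores are therefore at least $f^*-\Lambda8^{-u}$. By induction on $u$, every cube in the box with gap at most $\Lambda8^{-u}$ is scored and kept. This proves the second claim, since $5\cdot8^{-v}<8^{-u}$.

In particular, a cube containing $x^*$ is scored, so the lowest score is at most $f^*+\Lambda8^{-u}$. This gives the first claim. Finally, a good level-$v$ cube has score at most $f^*+6\Lambda8^{-v}$, which gives the third. ∎

The next lemma is an inexact form of Ye's fixed-radius analysis; see [16].

**Lemma 4.** *In an accurate epoch, $K$ steps of radius $\Delta$ from $x_0$ produce points with*

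$$\min_{1\le k\le K}\|\nabla f(x_k)\|\le\frac{2(f(x_0)-f^*)}{K\Delta}+3\kappa\Delta^2.$$

*Proof.* By Lemma 1, each step has $\|\nabla M(s)\|=\ell\Delta$ and $M(0)-M(s)\ge\ell\Delta^2/2$. Lemma 2 then gives

$$f(x_k)-f(x_{k+1})\ge\tfrac12\Delta\|\nabla f(x_{k+1})\|-\tfrac32\kappa\Delta^3.$$

Summing over $k$ proves the claim. ∎

**Theorem 1 (Upper Bound).** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\liminf_{\epsilon\downarrow0}\frac{\log Q_\epsilon}{\log(1/\epsilon)}\le\alpha\,\frac{d+24\omega}{d+24\omega+12}\quad\text{almost surely.}$$

*Proof.* Let $N_u\ge1$ be the number of good cubes of level $u$, and put

$$\mathsf D=\limsup_{u\to\infty}u^{-1}\log_2N_u\in[0,d].$$

These quantities are deterministic. Fix $\delta>0$. Then $N_u\lesssim2^{(\mathsf D+\delta)u}$ for all $u$, and $N_v\ge2^{(\mathsf D-\delta)v}$ for all $v$ in an infinite set $\mathcal V$. For large $v\in\mathcal V$, set

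$$b=\tfrac d4+6\omega+3\delta,\qquad j=\lceil bv\rceil,\qquad u=\lfloor(1-\mathsf D/d)(v-1)\rfloor.$$

Since $\mathsf D(d-\mathsf D)/d\le d/4$, we have

$$\mathsf Du\le\tfrac d4v,\qquad(d-\mathsf D)(v-u)\le\tfrac d4v+2d. \tag{3}$$

Suppose the pruning models of epoch $j$ are accurate. For $u'\le u$, Lemma 3 and (3) give

$$|\mathcal A_{u'}|2^{6\omega u'}\lesssim2^{(\mathsf D+\delta+6\omega)u}\le2^{j-2\delta v}.$$

Thus $\mathcal K_u$ is formed. Conditionally on the past, each level-$v$ draw is good with probability at least

$$\frac{N_v}{N_u2^{d(v-u)}}\gtrsim2^{-(d-\mathsf D)(v-u)-2\delta v}\gtrsim2^{-(d/4+2\delta)v}.$$

There are at least $2^{(d/4+3\delta)v}$ draws. They all fail with probability at most $\exp(-c2^{\delta v})$, which is summable in $v$. Hence, almost surely, for all large $v\in\mathcal V$, epoch $j$ is accurate and $f(Y_{u,v})-f^*\le7\Lambda8^{-v}$.

Now take $r=\lfloor(j+3v)/(3+4\omega)\rfloor$. Then $v\le r\le5j$ and $j-4\omega r\ge3(r-v)\ge0$. The algorithm therefore takes at least $8^{r-v}$ steps of radius $2^{-r}$ from $Y_{u,v}$. By Lemma 4, it visits a point with gradient norm at most $\epsilon_v=17\Lambda4^{-r}$.

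We have $\log_2Q_{\epsilon_v}\le j+o(j)$ and $\log_2(1/\epsilon_v)=(j+3v)/\alpha+\mathcal O(1)$. The lower limit is thus at most $\alpha b/(b+3)$. Letting $\delta\downarrow0$ along a sequence completes the proof. ∎

For $\omega=0$, the proof shows that on every problem, and for every $\delta>0$, the gradient norm at the $k$-th visit is almost surely below $k^{-2/3-8/d+\delta}$ infinitely often.

## 5 A Problem That Is Hard at Every Accuracy

We first join subproblems, called locks, into a chain. A finite chain is again a lock, so the operation can be iterated. The hard objective is then built from an infinite chain.

### 5.1 Locks and Chains

**Definition 2 (Lock).** A *lock of size $\rho\ge1$* is a $C^\infty$ function $\psi\ge0$ on a Euclidean space such that:

- **(L1)** $\psi(y)\lesssim1+\|y\|/\rho$, and $\|D^\nu\psi\|\lesssim1$ for $\nu=1,2,3$;
- **(L2)** $y_l\,\partial_l\psi(y)\ge0$ whenever $|y_l|\ge\rho$;
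- **(L3)** $\|\nabla\psi(y)\|\gtrsim1/\rho$ whenever $\psi(y)\ge1$.

The constants are uniform over each family of locks that we use. The zero function on $\mathbb R^0$ is a lock of every size, called the *trivial lock*.

Fix a smooth nondecreasing $\zeta$ with $\zeta=0$ on $(-\infty,1]$, $\zeta=1$ on $[2,\infty)$ and $\min\{\zeta,1-\zeta\}\lesssim\zeta'$. The usual step built from $e^{-1/t}$ has these properties. Put $P(t)=\int_{-\infty}^t\zeta$ and

$$\Gamma(s,t)=1-\tfrac12e^{-s}\big(1+(1-\zeta(s))e^{-t}\big),\qquad s,t\ge0.$$

The function $\Gamma$ takes values in $[0,1]$ and has bounded derivatives. Moreover,

$$\partial_s\Gamma\ge\tfrac12e^{-s},\qquad\partial_t\Gamma=\tfrac12(1-\zeta(s))e^{-s-t}. \tag{4}$$

In particular, $\Gamma$ does not depend on $t$ when $s\ge2$.

**Stations.** Take locks $\psi_1,\dots,\psi_m$ on a common space, with sizes $\rho_i$, and choose amplitudes $\eta_i\in(0,1]$. Put

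$$h_i=\eta_i^{1/3},\qquad R_i=h_i\rho_i,\qquad e_i=\eta_i/R_i,\qquad\tau_1=3R_1,\qquad\tau_{i+1}=\tau_i+7R_i.$$

We always have $R_i\ge1$. *Station $i$* is the interval $\tau_i\le\tau<\tau_{i+1}$. Station 0 is $\tau<\tau_1$, and we set $e_0=e_1$. We use two kinds of chain, each with a floor profile $a(\tau)$.

- **Finite chain.** Here $\eta_i=1/m$ and $R_i=R$ for all $i$. With $E=\tau_{m+1}$, the profile is $a(\tau)=\langle\tau-E-1\rangle/(mR)$. The tail $\tau\ge E$ is station $m+1$.
- **Infinite chain.** Here $m=E=R=\infty$, $\rho_i=\rho_02^i$ and $\eta_i=2^{-\mu i}$, for constants $\rho_0\ge1$ and $0<\mu\le3/4$. The profile is smooth with $a'<0$, affine for $\tau\le0$, and equal to $\tau^{-\mu/(1-\mu/3)}$ for $\tau\ge1$. On station $i\ge1$ we have $3R_i\le\tau\lesssim R_i$, so $a\asymp\eta_i$.

In both cases $-a'\asymp e_i$ on station $i\le m$. Define a background slope, a wall height, a wall width and a confining radius by

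$$\lambda=3\sup|a'|,\quad H=3+\lambda\big[P(\tau+2)-P(\tau-E-1)\big],\quad w=8\sqrt H,\quad r=P(\tau)-P(\tau-R),$$

where $P(-\infty)=0$. Then $0\le H'\le\lambda\lesssim1$, with $H'=\lambda$ on $[0,E+2]$. On stations $1,\dots,m$ we have $R_i\le r\lesssim R_i$. There, $w\asymp1$ in a finite chain and $w\asymp R_i^{1/2}$ in an infinite chain.

**Keys.** Let $q_1=0$. For each station $1\le i\le m$, draw keys $p_i$ and $q_{i+1}$ uniformly from $[-R_i,R_i]^{16}$. All keys and locks are independent.

The chain has the variable $z=(\tau,p,q,y)$, where $p,q\in\mathbb R^{16}$ and $y$ is the variable of the locks. It thus adds 33 coordinates. On station $1\le i\le m$, let $u=(\tau-\tau_i)/R_i\in[0,7)$ and put

$$\chi=\zeta(u)\zeta(7-u),\qquad\chi_*=\zeta(u-1)\zeta(6-u),\qquad\gamma=q_i+\zeta(u-2)(q_{i+1}-q_i).$$

Thus $\chi=1$ wherever $\chi_*>0$. The curve $\gamma$ moves only for $u\in[3,4]$, where $\chi_*=1$. On stations 0 and $m+1$, put $\chi=\chi_*=0$, and let $\gamma$ equal $q_1$ and $q_{m+1}$, respectively.

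**Floor and walls.** The chain consists of the smooth nonnegative functions $A$ and $B$ defined by

$$
\begin{aligned}
A&=a(\tau)+c_0\,\eta_i\,\chi\,\Gamma\big(\psi_i(y/h_i),\ \langle p-p_i\rangle/R_i\big),\\
U&=1-\big[1-\zeta(\|q-\gamma\|/w)\big]\big[1-\chi_*\,\zeta(\|p-p_i\|/w)\big],\\
K&=\lambda\textstyle\sum_lP(|z_l|-r),\\
B&=HU+K+\lambda P(-\tau).
\end{aligned}
$$

The sum runs over the coordinates of $(p,q,y)$. We choose the constant $c_0>0$ so small that $|\partial_\tau A-a'|\le|a'|/2$. Consequently,

$$-\partial_\tau A\asymp e_i\quad\text{and}\quad|\partial_\tau A|\le\lambda/2\qquad\text{on station }i\le m. \tag{5}$$

The *valley* is the set $\{U<1\}$. Its floor $A$ points toward $p_i$ only where $\psi_i<2$. Both $p_i$ and $q_i$ are needed to see the valley move on to $q_{i+1}$.

By (L1) and the chain rule, the second term of $A$ has $\nu$-th derivative $\mathcal O(\eta_i^{1-\nu/3})$ for $\nu\le3$. For $1\le\nu\le3$ we also have $\|\gamma^{(\nu)}\|+|w^{(\nu)}|\lesssim w^{1-\nu}$ and $|\chi_*^{(\nu)}|\lesssim w^{-\nu}$, so $\|D^\nu U\|\lesssim w^{-\nu}$. Since $H\asymp w^2$, it follows that

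$$\|D^2B\|+\|D^3B\|\lesssim1. \tag{6}$$

The next lemma says that the floor and the walls never cancel, even if the floor is damped.

**Lemma 5.** *Let $\theta\in[0,1]$ and $V=\theta\nabla A+\nabla B$. On station $i\le m$ we have $\|V\|\gtrsim\theta e_i$. If in addition $U=1$ or $\tau\le-2$, then $\|V\|\gtrsim\lambda$.*

*Proof.* **Step 1: confinement.** The functions $A$ and $U$ are nondecreasing in each of $\psi_i$, $\|p-p_i\|$ and $\|q-\gamma\|$. We have $r\ge\|\gamma\|_\infty$ everywhere, and $r\ge h_i\rho_i\ge\|p_i\|_\infty$ on stations $1,\dots,m$. Together with (L2), this shows that if $|z_l|>r$, then $\partial_lA$ and $\partial_lU$ vanish or have the sign of $z_l$. Hence

$$\|V\|\ge\lambda\,\zeta(|z_l|-r)\quad\text{for every }l.$$

If some $|z_l|\ge r+2$, then $\|V\|\ge\lambda\gtrsim e_i$ and we are done. Assume from now on that all $|z_l|<r+2$. Since $|r'|\le1$, the same inequality gives $\|\nabla K\|\lesssim\|V\|$. It therefore suffices to bound $V_0=V-\nabla K$ from below.

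**Step 2: $\tau\le0$.** Here $r=0$, so $\|q\|<8<w$ and $U$ vanishes near $z$. The $\tau$-component of $V_0$ is $\theta a'-\lambda\zeta(-\tau)$, and both claims follow.

**Step 3: $\tau>0$ and $\chi_*\zeta(\|p-p_i\|/w)>0$.** Here $\chi=1$ and $\|p-p_i\|>1$. Both arguments of $\Gamma$ are $\mathcal O(1)$, by Step 1 and (L1).

If $\psi_i(y/h_i)\ge1$, then (4) and (L3) show that the $y$-component of $V_0$ has norm $\gtrsim\theta\eta_i/(h_i\rho_i)=\theta e_i$. Otherwise, (4) gives $\|\nabla_pA\|\gtrsim e_i$. Since $\nabla_pA$ and $\nabla_pU$ are nonnegative multiples of $p-p_i$, we again have $\|V_0\|\gtrsim\theta e_i$.

**Step 4: $\tau>0$ and $\chi_*\zeta(\|p-p_i\|/w)=0$.** This product is nonnegative, so its gradient also vanishes at $z$. To first order, $U=\zeta(s)$ with $s=\|q-\gamma\|/w$. The $q$-component of $V_0$ has norm

$$b=H\zeta'(s)/w\gtrsim\min\{U,1-U\}.$$

Since $\gamma'$ and $w'$ are bounded, the $\tau$-component is $\theta\partial_\tau A+H'U+\mathcal O(b)$. Let $\bar U\in\{0,1\}$ be an integer nearest to $U$. Using $H'\lesssim1$, we obtain

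$$\|V\|\gtrsim|U-\bar U|+|\theta\partial_\tau A+H'\bar U|. \tag{7}$$

For $\tau<E$ we have $H'=\lambda$, so (5) makes the right side $\gtrsim\theta e_i$.

Finally, suppose $0<\tau<E$ and $U=1$. Then $\nabla U=0$, and the $\tau$-component of $V_0$ is $\theta\partial_\tau A+\lambda\ge\lambda/2$. ∎

**Lemma 6.** *Consider a finite chain with $mR$ sufficiently large. If $13mR\le\rho\lesssim mR$, then $\psi=A+B$ is a lock of size $\rho$.*

*Proof.* Here $\lambda\asymp e_i\asymp1/\rho$ and $H\asymp1$. Property (L1) follows from the definitions and the derivative bounds above.

Step 1 of the previous proof gives (L2) for the coordinates of $(p,q,y)$, because $r\le R<\rho$. For $|\tau|\ge\rho\ge E+3$, the profiles $H,w,r,\gamma$ are constant. There, $\partial_\tau\psi=a'-\lambda\zeta(-\tau)$ has the sign of $\tau$.

Lemma 5 gives (L3) for $\tau<E$. Steps 1 and 4 also apply on the tail, so we may assume that all $|z_l|<r+2$ and use (7) with $\theta=1$. If $\tau\ge E+2$, then $a'\gtrsim\lambda$ and $H'\ge0$, which suffices.

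Now let $E\le\tau\le E+2$. If $\bar U=1$, then $a'+H'\ge2\lambda/3$. If $\bar U=0$, note that $A+K\lesssim\lambda$ is small. Thus $\psi\ge1$ forces $HU\ge1/2$, and the first term of (7) is $\gtrsim1$. ∎

### 5.2 The Cost of Opening a Lock

A lock of *level 0* is trivial. A lock of *level $J+1$* is a finite chain of independent level-$J$ locks.

We describe access to these objects by *probes*. A probe of the trivial lock returns 0. A probe of a chain at $z$ proceeds as follows.

1. It returns the germ of $B$. It also returns the germ of the version of $A$ in which $\psi_i$ is replaced by $+\infty$, so that $\Gamma=1$.
2. If $z$ lies in a station $1\le i\le m$, a fresh coin *passes* the probe to $\psi_i$, at the point $y/h_i$, with probability
$$\pi_i=\eta_i^{4\omega/3}.$$
For each version of $\psi_i$ returned by this inner probe, the germ of the corresponding version of $A$ is also returned.

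Thus a probe that is passed $s$ times sees versions $A^{[0]},\dots,A^{[s]}$. In $A^{[s]}$, the locks nested $s+1$ deep are replaced by $+\infty$. By (4), every version is at least the true function. When $\omega=0$, every probe sees the true germ.

A probe at $y$ *opens* a lock $\psi$ if $\psi(y)\le2$. Station $i$ is *cleared* once a probe passed to $\psi_i$ opens it.

**Lemma 7 (Stations Cannot Be Skipped).** *Fix $j\ge1$ and any algorithm that probes a chain. Let $I_k$ be the first station $i\ge j$ not cleared by the first $k$ probes. Consider the event that one of these probes has $U<1$ in a station beyond $I_k$. Its probability is $\lesssim kR^{-16}$ for a finite chain and $\lesssim kR_j^{-8}$ for an infinite chain.*

*Proof.* Condition on the locks, the coins and the algorithm's own randomness. At each probe, first update the set of cleared stations and the current index $I$. Then *release* the keys $q_i$ with $i\le I$, and the keys $p_i$ for which $i<j$ or station $i$ is cleared.

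For $I\le m$, call the probe *lucky* if either

- it lies in station $I$ and $\|p-p_I\|\le2w$, or
- it has $\tau\ge\tau_I+4R_I$ and $\|q-\gamma(\tau)\|\le2w$.

The reply to a probe that is not lucky depends only on released keys. Indeed, the returned versions of $A$ involve $p_i$ only if this probe opens $\psi_i$. Before station $I$, the function $U$ involves only released keys. In station $I$, the factor $\zeta(\|p-p_I\|/w)$ equals 1 near the probe. Hence $U$ involves only $q_I$ for $u\le3$, and $U=1$ for $3\le u\le4$. At all later $\tau$, we have $\|q-\gamma\|>2w$, so $U=1$ near the probe.

Consider the fictitious run in which every probe is answered by these formulas, as if it were not lucky. The two runs make the same probes up to and including the first lucky one. In the fictitious run, the unreleased keys remain independent and uniform given the past.

The key $p_I$ is unreleased. For $\tau\ge\tau_I+4R_I$, the point $\gamma(\tau)$ is a convex combination of at most two unreleased keys, one of which has weight at least $1/2$. A probe in station $i\ge I$ is therefore lucky with conditional probability $\lesssim(w/R_i)^{16}$, where $R_{m+1}=R$. This is $\lesssim R^{-16}$ in a finite chain and $\lesssim R_j^{-8}$ in an infinite chain.

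The event in the lemma requires a lucky probe, so a union bound completes the proof. ∎

**Lemma 8 (Hard Locks).** *For each $J\ge0$ there is $c>0$ with the following property. For every sufficiently large $\rho$, there is a random level-$J$ lock of size $\rho$ on $\mathbb R^{33J}$ that any algorithm opens within $c\rho^{\alpha(1-2^{-J})}$ probes with probability at most $\rho^{-c}$.*

*Proof.* For $J=0$, take $c=1/2$. Assume the claim for $J$, and set

$$\rho'=\sqrt\rho/6,\qquad m=\lceil(\rho')^{3/2}\rceil.$$

Form a finite chain of $m$ independent level-$J$ locks of size $\rho'$. Then $R=\rho'm^{-1/3}\asymp\rho^{1/4}$ and $13mR\le\rho\lesssim mR$. By Lemma 6, the chain is a lock of size $\rho$.

Let $N=c(\rho')^{\alpha(1-2^{-J})}$ and $\pi=m^{-4\omega/3}$. Since $m/\pi\asymp(\rho')^\alpha$, the budget

$$k=\lfloor mN/(8\pi)\rfloor\asymp\rho^{\alpha(1-2^{-J-1})}$$

has the required order. We exclude three events during the first $k$ probes.

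1. More than $mN/4$ probes are passed to the $m$ locks. By Chebyshev's inequality, this has probability $\lesssim1/(mN)$.
2. More than $m/4$ of the locks are opened within the first $N$ probes passed to them. The algorithm and the rest of the chain together form a randomized algorithm for probing $\psi_i$. By the induction hypothesis and Markov's inequality, this event has probability at most $4(\rho')^{-c}$.
3. The event of Lemma 7 occurs with $j=1$. This has probability $\lesssim kR^{-16}\lesssim\rho^{7/2-4}$.

Outside these events, at most $m/2$ stations are cleared, and no probe has $U<1$ beyond station $m/2+1$. But $A+B\le2$ requires $U<1$, because $H\ge3$. It also requires $a(\tau)\le2$, which places the probe beyond station $5m/7$. For large $\rho$, the chain is therefore not opened. Decreasing $c$ completes the induction. ∎

### 5.3 Attaining the Minimum

An infinite chain has no minimizer, so we add a variable $x\in\mathbb R^n$ that supplies one. Put $s_1=1/4$ and $s_{l+1}=s_l^2$. Let $x_1=0$, and draw $x_{l+1}$ uniformly from the ball of radius $s_l/2$ around $x_l$. Define

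$$g(x)=\Big(\sum_{l\ge1}(s_l-s_{l+1})\,\zeta(\|x-x_l\|/s_l)\Big)^3.$$

The ball of radius $2s_{l+1}$ around $x_{l+1}$ lies inside the ball of radius $s_l$ around $x_l$. Hence $g$ vanishes exactly at $x_\infty=\lim x_l$.

On the shell $s_l\le\|x-x_l\|\le2s_l$, only the $l$-th term varies, and $g^{1/3}\le s_l$. Away from these shells and $x_\infty$, the function $g$ is locally constant. It follows that

$$\|D^\nu g\|\lesssim g^{1-\nu/3}\qquad(x\ne x_\infty,\ \nu=1,2,3). \tag{8}$$

**Lemma 9.** *Suppose an algorithm learns about $g$ only through its germs at the queried points. Almost surely, for all large $k$, we have $g\ge k^{-12/(n-1)}$ at each of the first $k$ queries.*

*Proof.* Where $\|x-x_l\|>2s_l$, we have $g\ge s_l^3$, and the germ of $g$ is determined by $x_1,\dots,x_{l-1}$. Condition on these centers, and compare with a run in which every query is answered by that formula. One of the first $k$ queries then comes within $2s_l$ of $x_l$ with probability at most

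$$k(4s_l/s_{l-1})^n=4^nks_l^{n/2}.$$

For $k=\lfloor s_l^{-(n-1)/2}\rfloor$, these bounds are summable in $l$. Almost surely, only finitely many of the events occur.

Given a large $k$, take the least $l$ with $k\le s_l^{-(n-1)/2}$. Then $k>s_{l-1}^{-(n-1)/2}=s_l^{-(n-1)/4}$, so $s_l^3>k^{-12/(n-1)}$. ∎

Now take an infinite chain of level-$J$ locks from Lemma 8, with $\rho_0$ large enough for that lemma and independent of $g$. On $\mathbb R^d$, with $d=n+33(J+1)$, define

$$f(x,z)=\Phi\big(g(x),A(z)\big)+B(z),\qquad\Phi(g,A)=\frac{gA}{g+A}. \tag{9}$$

Let $\mathcal J_s$ be the pair of value and gradient of (9) with $A^{[s]}$ in place of $A$. Let $\bar\pi_s$ be the probability that a probe at $z$ is passed at least $s$ times. With $\xi$ uniform on $[0,1]$, define the oracle by

$$(F,G)=\mathcal J_0+\sum_{s\ge1:\ \bar\pi_s>0}\frac{\mathbf 1\{\xi\le\bar\pi_s\}}{\bar\pi_s}\,(\mathcal J_s-\mathcal J_{s-1}). \tag{10}$$

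One call can be simulated from one probe of the chain and the germ of $g$. For $\omega=0$, the oracle is exact.

**Lemma 10.** *Every realization of (9) and (10) satisfies Assumptions 1 and 2, with uniform constants.*

*Proof.* We have $f\ge0=f(x_\infty,0)$, so the minimum is attained.

Like $g$, the floor satisfies $\|D^\nu A\|\lesssim A^{1-\nu/3}$. On station $i\ge1$ this holds because $A\asymp\eta_i$. On station 0 it holds because $A\gtrsim1$ and its derivatives are bounded.

As a function of $(\log g,\log A)$, the function $\log\Phi$ has bounded derivatives of every positive order. Since $\Phi\le\min\{g,A\}$, the chain rule and (8) give

$$\|D^\nu[\Phi(g,A)]\|\lesssim\Phi^{1-\nu/3}\le g^{1-\nu/3}\qquad(x\ne x_\infty,\ \nu\le3).$$

These bounds are at most a constant, and for $\nu\le2$ they tend to zero as $x\to x_\infty$. Thus $\Phi(g,A)$ is $C^2$ with Lipschitz gradient and Hessian. Together with (6), this proves Assumption 1.

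The mean of (10) telescopes to $(f,\nabla f)$. It remains to bound the variance when $\omega=1$.

Suppose that two versions of $\psi_i$ differ by at most $\delta$ in value and gradient at a point. All versions have bounded gradients, so the corresponding floors satisfy

$$|A-\tilde A|\lesssim\eta_i\delta,\qquad\|\nabla A-\nabla\tilde A\|\lesssim\eta_i^{2/3}\delta.$$

The same bounds hold with $\delta=1$ when one version is $+\infty$.

The first derivatives of $\Phi$ are at most 1, and its second derivatives are at most $2/(g+A)$ in absolute value. In the outer chain, the value and gradient of $f$ therefore change by

$$\lesssim\|\nabla A-\nabla\tilde A\|+\eta_i^{-1/3}|A-\tilde A|\lesssim\eta_i^{2/3}\delta.$$

Each level of nesting thus contributes a factor $\mathcal O(\eta_i^{2/3})=\mathcal O(\pi_i^{1/2})$. Hence $\|\mathcal J_s-\mathcal J_{s-1}\|^2\lesssim\bar\pi_s$. Each of the at most $J+1$ random terms in (10) has second moment $\mathcal O(1)$, which proves Assumption 2. ∎

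### 5.4 The Lower Bound

**Theorem 2 (Lower Bound).** *Let $J\ge1$, $n\ge73$ and $d=n+33(J+1)$, and put*

$$\alpha_*=\frac{\alpha}{1+\frac{12}{n-1}+2^{1-J}}.$$

*There are $c>0$ and a probability law on problems satisfying Assumptions 1 and 2 with the following property. For every randomized algorithm and almost every problem, almost surely*

$$Q_\epsilon\ge c\,\epsilon^{-\alpha_*}\quad\text{for all sufficiently small }\epsilon.$$

*For $\omega=0$, this holds even if each visit reveals the germ of $f$.*

*Proof.* We use (9) and (10), with $\mu$ and $\beta$ determined by

$$\beta=\alpha(1-2^{-J})+\tfrac43\omega\mu,\qquad\mu=\frac{12\beta}{n-1}.$$

Then $\mu=12\alpha(1-2^{-J})/(n-1-16\omega)\le3/4$ and $\alpha/2\le\beta\le9/2$. Let $N_j$ be the budget that Lemma 8 gives for $\psi_j$, and put

$$k_j=\lfloor N_j/(2\pi_j)\rfloor\asymp2^{\beta j}.$$

Consider the first $k_j$ probes. More than $N_j$ of them are passed to $\psi_j$ with probability $\lesssim1/N_j$. The first $N_j$ probes passed to $\psi_j$ open it with probability at most $\rho_j^{-c}$. The event of Lemma 7 has probability $\lesssim k_jR_j^{-8}\lesssim2^{(9/2-6)j}$.

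All three bounds are summable in $j$. Together with Lemma 9, this shows that almost surely, for all large $j$, each of the first $k_j$ probes has two properties:

- $g(x)\gtrsim2^{-\mu j}=\eta_j$;
- either $U=1$, or the probe lies in a station $i\le j$.

At such a probe,

$$\nabla_zf=\theta\nabla A+\nabla B,\qquad\theta=\Big(\frac g{g+A}\Big)^2.$$

If $U=1$ or $\tau\le-2$, Lemma 5 gives $\|\nabla f\|\gtrsim1$. Otherwise the probe lies in a station $i\le j$ and $A\asymp\eta_i$, where $\eta_0=1$. Since $e_i\asymp2^{-(1+2\mu/3)i}$ and $\mu\le3/4$, Lemma 5 gives

$$\|\nabla f\|\gtrsim(\eta_j/\eta_i)^2e_i\asymp2^{(1-4\mu/3)(j-i)}e_j\ge e_j.$$

So there is a constant $c_1>0$ such that, for all large $j$, all of the first $k_j$ probes have gradient norm at least $c_1e_j$. Given a small $\epsilon$, take the largest $j$ with $c_1e_j>\epsilon$. Then

$$Q_\epsilon>k_j\gtrsim\epsilon^{-\beta/(1+2\mu/3)}.$$

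Because $2\alpha/3=1+4\omega/3$, we have $\alpha(1+2\mu/3)=\beta+\mu+\alpha2^{-J}$. Therefore

$$\frac\beta{1+2\mu/3}=\frac\alpha{1+\mu/\beta+\alpha2^{-J}/\beta}\ge\alpha_*.$$

So far, the probability has been over both the problem and the run. Fubini's theorem gives the statement for almost every fixed problem. ∎

**Corollary 1.** *Let $d'=d-35-33\lceil2\log_2d\rceil$. If $d'\ge71$, then*

$$\frac32\cdot\frac{d'}{d'+12}\le\mathsf t_d\le\frac32\cdot\frac d{d+12},\qquad\frac72\cdot\frac{d'}{d'+12}\le\mathsf w_d\le\frac72\cdot\frac{d+24}{d+36}.$$

*In particular, (2) holds.*

*Proof.* The upper bounds are Theorem 1. For the lower bounds, apply Theorem 2 with $J=\lceil2\log_2d\rceil$ and $n=d'+2$. Then $2^{1-J}\le2/d^2\le12/d'-12/(d'+1)$, so $\alpha_*\ge\alpha d'/(d'+12)$. ∎

## 6 Concluding Remarks

An envelope like (1) can be forced on every algorithm, provided its exponent is raised from $2/3$ to $2/3+8/d+\mathcal O(d^{-2}\log d)$. No exponent below $2/3+8/d$ can be forced. The correction $8/d$ is twice the one in the worst-case rate on the cube. In terms of samples, the corresponding envelope exponent is $2/7+24/(7d)+\mathcal O(d^{-2}\log d)$.

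Our bounds agree to first order in $1/d$, but they do not give $\mathsf t_d$ or $\mathsf w_d$ exactly, and Theorem 2 needs $d\ge139$. Algorithm 1 serves to establish the exponents and is not meant as a practical solver.

The lower bound on visits uses an exact oracle, so it also applies under light tails and common random numbers. The lower bound on samples uses independent calls with finite variance. We have not proved it under the subexponential condition of [1] or with reused random numbers. Finally, our hard objectives have an unbounded set of minimizers, and we leave open whether bounded level sets lower the persistent exponents.
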